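# Sharp Lower Bounds on the Number of Impulses in Feedback Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic differential games on $[0,T]$ in which Player 1 has a piecewise-continuous control and Player 2 gives impulses that cost her at least $\mu$ each. Sadana, Reddy and Zaccour proved that, for bounded data, a pure feedback Nash equilibrium has at most $K=\lceil 2(T\|h_2\|_\infty+\|s_2\|_\infty)/\mu\rceil$ impulses, where $h_2$ and $s_2$ are Player 2's running and terminal costs. We construct one planar game with bounded Lipschitz data in which, for every $\mu\in(0,T)$, an equilibrium exists and *every* equilibrium has exactly $K-1$ impulses from the origin. Hence no choice of equilibrium lowers the bound by more than one. The proof rests on a uniqueness theorem for Player 2's policy in a class of harvesting games, which assumes neither threshold policies nor regular value functions. When Player 2 can move the state anywhere at the flat cost $\mu$ and $h_2$ is Lipschitz, we refine the bound to $\Lambda T/\mu+O(\mu^{-1/2})$, with $\Lambda$ explicit. A scalar game with affine data on an interval attains the leading term in every feedback equilibrium, while its open-loop equilibria have $O(\mu^{-1/2})$ impulses. In both examples, Player 1 receives a fee per impulse.

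## 1 Introduction

In procurement, waste collection and resource harvesting, one agent builds up a stock continuously, while another removes it at dates of her choosing and pays a fixed cost each time. Such interactions lead to differential games between a player with ordinary controls (Player 1, "he") and a player with impulse controls (Player 2, "she"). A basic quantity is the equilibrium number $N$ of impulses. It determines how much is spent on fixed costs and how many impulse instants an algorithm has to locate.

Sadana, Reddy and Zaccour [1] studied these games under feedback information. Besides giving a verification theorem, they showed that if the data are bounded and each impulse costs at least $\mu$, then a feedback Nash equilibrium (FNE) satisfies

$$N\le K:=\lceil B/\mu\rceil,\qquad B:=2\left(T\|h_2\|_\infty+\|s_2\|_\infty\right).\tag{1}$$

Their proof compares the equilibrium with the policy of never intervening. For (1) to be tight, impulses must take Player 2 from her worst conceivable outcome to her best, and fixed costs must absorb the whole gain. This does not happen to a single decision maker with fixed data as $\mu\to0$, because her expenditure $\mu N$ tends to zero (Remark 1). One might therefore expect (1) to be loose for small $\mu$, at least for a well-chosen equilibrium. We show that it is not, and make three contributions.

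First, we introduce a class of harvesting games and prove that Player 2 uses the same policy in every FNE (Theorem 1). Player 1 builds a perishable stock and prefers to deliver small lots. Player 2 cannot credibly wait for a large lot, because he would let the stock decay. As a result, every lot he builds is worth exactly $\mu$ to her.

Second, we give one game on $\mathbb R^2$, satisfying the assumptions on the data made in [1], that has an FNE for every $\mu\in(0,T)$. All its FNEs have exactly $K-1$ impulses from the origin (Theorem 2). Nothing in the game depends on $\mu$ except Player 2's impulse cost, which equals $\mu$.

Third, we consider games in which $h_2$ is Lipschitz and one impulse of cost $\mu$ can reach any state. For these we prove $N\le \Lambda T/\mu+O(\mu^{-1/2})$, where $\Lambda$ measures Player 1's direct influence on $h_2$ (Proposition 1). A scalar affine game on $[0,1]$ attains the leading term in every FNE, although its open-loop Nash equilibria (OLNEs) have $O(\mu^{-1/2})$ impulses (Theorem 3).

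Section 1.1 discusses related work, and Section 2 sets out the model. Section 3 proves the uniqueness theorem. Sections 4 and 5 treat the planar and scalar games, Section 6 gives numerical values, and Section 7 concludes.

### 1.1 Literature review

Small fixed costs have long been studied for a single decision maker. The lot-size rule of Harris [2] gives a number of orders proportional to $\mu^{-1/2}$. For diffusions, Øksendal [3] analyzed the sensitivity of the value to the fixed cost, and Basei [4] found a continuation region of width proportional to $\mu^{1/4}$. Helmes, Stockbridge and Zhu [5] proved convergence to singular control in a growth model as the fixed cost vanishes.

For nonzero-sum stochastic impulse games, equilibria have been constructed by verification in [6], [7] and [8]. Reference [6, Section 4.4] also follows a family of equilibria as the fixed cost tends to zero. Verification certifies a given candidate, whereas our lower bounds have to cover all equilibria.

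Games of continuous versus impulse control were studied under open-loop information in [9] and under feedback information in [1]. In the scalar linear-state model of [10], there are at most three impulses in the open-loop case, and at most two in the feedback equilibria obtained from linear value functions. Inequality (1) is the best general estimate that we know of. We are not aware of an earlier matching lower bound.

The economic idea behind our examples is classical. A party who makes the offers holds the other to her reservation value, as in the backward-induction solution of the ultimatum game [11]. An arbitrarily small friction can have the same effect, as in Diamond's paradox [12]. Here no bargaining protocol is imposed, and the work lies in proving that continuous-time feedback play forces this outcome.

## 2 Model

The state $w(t)$ lies in a set $X\subset\mathbb R^n$ that is invariant under all controls and impulses; [1] takes $X=\mathbb R^n$. Player 1 chooses a piecewise-continuous control $u(t)\in\Omega_1$. Player 2 chooses finitely many instants $0\le\tau_1<\dots<\tau_N<T$ and levels $\xi_j\in\Omega_2$. The dynamics and the costs to be minimized are

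$$\dot w=f(w,u)\quad(t\ne\tau_j),\qquad w(\tau_j^+)=w(\tau_j^-)+g(w(\tau_j^-),\xi_j),$$

$$J_i=\int_0^T h_i(w,u)\,dt+\sum_{j=1}^N b_i(w(\tau_j^-),\xi_j)+s_i(w(T)),\qquad i=1,2.$$

Costs from a later starting time are defined in the same way. We write $[a]_+=\max\{a,0\}$. The following conditions are taken from [1], with the continuity of $f$ made explicit, and hold throughout.

**Assumption 1.** The sets $\Omega_1,\Omega_2$ are bounded and convex. The functions $f,g$ are Lipschitz in the state, uniformly in the controls, and $f$ is continuous. The functions $f,g,h_i,b_i,s_i$ are bounded and measurable, and $\inf_\xi b_2(w,\xi)=\mu>0$ for all $w$.

## 3 Feedback Nash equilibrium

### 3.1 Strategies of the players

A *position* is a pair $\omega=(t,w)\in[0,T]\times X$. All strategies are pure.

A strategy of Player 1 is a map $\gamma$ from positions to $\Omega_1$. From each position, the closed-loop equation must have a unique absolutely continuous forward solution, along which the control is piecewise continuous.

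A strategy $\delta=(\mathcal I,\zeta)$ of Player 2 consists of an intervention set $\mathcal I\subset[0,T)\times X$ and an impulse map $\zeta$. She gives the impulse $\zeta(\omega)$ exactly when $\omega\in\mathcal I$. The impulse must lead to the continuation set $\mathcal C$, the complement of $\mathcal I$. For this rule to define a play, every impulse-free trajectory that meets $\mathcal I$ must have a first time at which it does so. We require this property, which is automatic when $\mathcal I$ is relatively closed.

**Definition 1.** A pair $(\gamma,\delta)$ is an FNE if, from every position, it generates finitely many impulses and neither player can lower his or her cost by a unilateral deviation that generates finitely many impulses.

Any piecewise-continuous control is an available deviation for Player 1, as a strategy that ignores the state. Any finite sequence of nonzero jumps is available to Player 2, through a finite set $\mathcal I$. In [1], $\zeta$ is required to be continuous. Our results hold with or without this requirement, since all the impulse maps we construct can be chosen continuous.

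Inequality (1) is Proposition 1 of [1]. Its proof uses only Assumption 1: Player 2's equilibrium cost is at least $\mu N-B/2$, and never intervening costs at most $B/2$. This gives $N\le\lfloor B/\mu\rfloor$.

**Remark 1.** Let $b_2\equiv\mu$ and keep the other data and the initial position fixed. Suppose that Player 1's strategy does not vary with $\mu$, or that Player 2 chooses $u$ herself. Her optimal cost $\phi(\mu)$ is nondecreasing and bounded below. An optimal play with $N$ impulses gives $\phi(\mu/2)\le\phi(\mu)-\mu N/2$. This standard envelope argument yields $\mu N\le2(\phi(\mu)-\phi(\mu/2))\to0$ as $\mu\to0$. A lower bound of order $1/\mu$ must therefore come from Player 1's strategic response.

### 3.2 Harvesting games

Write the state as $w=(x,y)$, where $x$ is a scalar *stock* and $y$ collects any other coordinates. The *harvest* at the $j$th impulse is $q_j=x(\tau_j^-)-x(\tau_j^+)$. It may be negative.

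**Definition 2.** Let $D$ be a set of positions that is invariant under all controls and impulses. Let $k\ge0$, $z>0$ and $\beta\in\mathbb R$, with $k\mu<1$. The game is a *harvesting game on $D$* if the following hold.

1. $\Omega_1=[0,1]$, and on $D$ we have $x\ge0$, $kx\le1$ and
$$\dot x=f_k(x,u):=u(1-kx)-(1-u)x.$$
2. At each position of $D$ with $t<T$, some impulse sets the stock to zero.
3. For plays starting in $D$, we have $J_1=-U$ and $J_2=-G$ up to terms that depend only on the starting position, where
$$U=\sum_j(\beta-zq_j),\qquad G=\sum_j(q_j-\mu).$$

Thus Player 1 earns a fee $\beta$ per impulse and bears a cost $z$ per unit harvested. Player 2 may have other impulses as well, such as partial harvests or restocking.

On $D$ we have $f_k(x,u)\le f_k(x,1)=1-kx\le1$. The least time needed to raise the stock from $0$ to $\mu$ is therefore

$$\Delta=\int_0^\mu\frac{dx}{1-kx},\qquad\text{and}\qquad \mu\le\Delta\le\frac{\mu}{1-k\mu}.\tag{2}$$

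For $t<T$, let $n(t)=\lceil (T-t)/\Delta\rceil-1$. This is the number of integers $j\ge1$ with $t+j\Delta<T$. We also use the constant control

$$\bar u=\frac{\mu}{1+\mu-k\mu}\in(0,1),\qquad\text{for which}\qquad f_k(x,\bar u)=\frac{\mu-x}{1+\mu-k\mu}.\tag{3}$$

Under $\bar u$, a stock above $\mu$ decreases strictly and stays above $\mu$.

### 3.3 Uniqueness theorem

**Theorem 1.** *Every FNE of a harvesting game on $D$ has the following properties at positions of $D$ with $t<T$.*

*(a) Player 2 intervenes if and only if $x\ge\mu$, and her impulse sets the stock to zero.*

*(b) If $x=0$, the equilibrium play gives $G=0$ and $U=[\beta-z\mu]_+\,n(t)$. It has exactly $n(t)$ impulses if $\beta>z\mu$, and none if $\beta<z\mu$.*

*Proof.* Fix an FNE. Let $G(\omega)$ and $U(\omega)$ be the gains along the equilibrium play from $\omega=(t,x,y)\in D$. Player 2 can refrain from intervening altogether, or can empty the stock at once and then refrain. Hence

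$$G(\omega)\ge[x-\mu]_+\qquad(t<T).\tag{4}$$

Player 1 can use any control for a while and then resume equilibrium play. So, if some control leads from $\omega$ to $\omega'$ without meeting $\mathcal I$ before $\omega'$, then

$$U(\omega)\ge U(\omega').\tag{5}$$

For $\theta\le T$, let $P(\theta)$ be the statement that (a) holds at all positions of $D$ with $\theta\le t<T$. The statement $P(T)$ is vacuous. We assume $P(\theta)$ and prove $P(\theta-\mu/2)$. Let $D'$ be the set of positions of $D$ with $\theta-\mu/2\le t<T$.

*Step 1: On $D'$, impulses occur only when $x\ge\mu$, and they empty the stock.* We first show that

$$G(\omega)\le[x-\mu/2]_+\qquad\text{on }D'.\tag{6}$$

Suppose $t\ge\theta$. By $P(\theta)$ and the continuity of the stock between impulses, every impulse after the initial instant harvests exactly $\mu$. Thus $G(\omega)\le[x-\mu]_+$. This inequality also holds at $t=T$.

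Suppose now $t<\theta$. Let the play have $j$ impulses in $[t,\theta)$, with total harvest $Q$, and let it arrive at time $\theta$ with stock $\bar x$. Since $\dot x\le1$, the previous case gives

$$Q+\bar x\le x+\mu/2,\qquad G(\omega)\le Q-j\mu+[\bar x-\mu]_+.$$

If $j=0$, then $Q=0$ and (6) follows. If $j\ge1$, then $G(\omega)\le Q+\bar x-\mu\le x-\mu/2$. This proves (6).

Let $\omega\in D'\cap\mathcal I$, and let its impulse lead to $\omega'$, with stock $x'$. Then

$$G(\omega)=x-x'-\mu+G(\omega').$$

If $x'>0$, then (6) gives $G(\omega')<x'$, so $G(\omega)<x-\mu$, contrary to (4). Hence $x'=0$, and $G(\omega')=0$ by (4) and (6). Therefore

$$G(\omega)=x-\mu\ge0\qquad\text{on }D'\cap\mathcal I.\tag{7}$$

*Step 2: Player 1's gain from an empty stock.* Put $A(t)=[\beta-z\mu]_+\,n(t)$, and let $\omega\in D'$ have $x=0$. Then $G(\omega)=0$. By Step 1 each harvest is at least $\mu$, so each equals $\mu$. Each is built from an empty stock, which takes time at least $\Delta$. The play thus has $N\le n(t)$ impulses, and

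$$U(\omega)=(\beta-z\mu)N\le A(t).$$

Conversely, $u\equiv0$ keeps the stock at zero. By Step 1 it triggers no impulse and yields $0$. Under $u\equiv1$, Step 1 excludes an impulse before the stock reaches $\mu$, which happens at time $t+\Delta\ge\theta$. From that time on $P(\theta)$ applies, so this control yields $(\beta-z\mu)n(t)$. Hence $U(\omega)=A(t)$, and (b) holds on $D'$. It follows that

$$U(\omega)=\beta-zx+A(t)\qquad\text{on }D'\cap\mathcal I.\tag{8}$$

Note that $A$ is nonincreasing and takes finitely many values on $[0,T)$.

*Step 3: On $D'$, Player 2 intervenes whenever $x>\mu$.* Suppose instead that $\omega\in D'\cap\mathcal C$ has $x>\mu$. Let $\omega(s)$ be the impulse-free trajectory from $\omega$ under $\bar u$. By (3), its stock $x(s)$ is strictly decreasing and exceeds $\mu$. Let $\sigma$ be its first time in $\mathcal I$, with $\sigma=T$ if there is none. Then $\sigma>t$.

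For $s\in[t,\sigma)$, inequality (4) gives $G(\omega(s))>0$. The equilibrium play from $\omega(s)$ therefore has a first impulse, at some time $r(s)\in(s,T)$ and with some harvest $q(s)$. By (7), $G(\omega(s))=q(s)-\mu$. Using (4), the bound $\dot x\le1$ and (8), we obtain

$$x(s)\le q(s)\le x(s)+r(s)-s,\qquad U(\omega(s))=\beta-zq(s)+A(r(s)).\tag{9}$$

We claim that $r(s)<\sigma$. This is clear if $\sigma=T$. If $\sigma<T$, then (5) and (8) give

$$U(\omega(s))\ge\beta-zx(\sigma)+A(\sigma).$$

Since $q(s)\ge x(s)>x(\sigma)$, comparison with (9) yields $A(r(s))>A(\sigma)$. The claim follows because $A$ is nonincreasing.

Choose $s_0\in[t,\sigma)$ such that $A$ is constant on $[s_0,\sigma)$. For $s\in[s_0,\sigma)$, the claim gives $A(r(s))=A(r(s_0))$, and (5) gives $U(\omega(s_0))\ge U(\omega(s))$. By (9),

$$x(s_0)\le q(s_0)\le q(s)\le x(s)+\sigma-s.$$

Letting $s\uparrow\sigma$ gives $x(s_0)\le x(\sigma)$. This contradicts the strict decrease of $x(\cdot)$.

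*Step 4: The case $x=\mu$.* Start from a position of $D'$ with $x=\mu$ and apply $u\equiv1$. Since $1-k\mu>0$, Step 3 shows that the impulse-free trajectory lies in $\mathcal I$ at all times slightly after $t$. Its first time in $\mathcal I$ must therefore be $t$ itself.

Steps 1, 3 and 4 prove $P(\theta-\mu/2)$. After finitely many repetitions we obtain (a), and Step 2 gives (b). ∎

**Remark 2.** The proof never uses the law of motion of $y$. Adding payoff-irrelevant state variables, on which the players could condition rewards or punishments, does not change the conclusion.

**Remark 3.** We do not claim that Player 1's strategy is unique. In the examples below, one equilibrium choice is

$$\gamma^*=1\ \text{ if }x<\mu,\qquad \gamma^*=\bar u\ \text{ if }x=\mu,\qquad \gamma^*=0\ \text{ if }x>\mu.\tag{10}$$

In those examples the closed-loop solution is unique: the stock moves monotonically toward $\mu$ and stays there once it arrives. In particular, $[x-\mu]_+$ never increases between impulses.

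## 4 A planar game that attains the bound

Let $X=\mathbb R^2$ and $\Omega_1=\Omega_2=[0,1]$. Define

$$\pi(a)=\min\{[a]_+,T\},\qquad v(y)=\pi(|y|),\qquad \kappa(x,y)=\min\{[x]_+,\,T-v(y)\}.$$

Consider the game

$$\begin{aligned}
&f=\big(u-(1-u)\pi(x),\ 0\big), && g=\xi\,\big(-\kappa,\ \kappa+2\pi(-y)\big),\\
&h_1=s_1=0, && b_1=\xi\kappa-T,\\
&h_2=0,\quad s_2=T/2-v(y), && b_2=\mu.
\end{aligned}\tag{11}$$

On plays from the origin, $y$ is the quantity collected so far, and an impulse transfers a fraction $\xi$ of the stock to $y$. The truncations and the term $2\pi(-y)$ are inactive on such plays. They extend the game to the whole plane with bounded Lipschitz data. Assumption 1 holds, and $B=T$.

**Theorem 2.** *For every $\mu\in(0,T)$, game (11) has an FNE. In every FNE, the play starting at the origin at time $0$ has exactly*

$$N=\lceil T/\mu\rceil-1=K-1$$

*impulses. In particular, $N=\lfloor B/\mu\rfloor$ whenever $B/\mu$ is not an integer.*

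*Proof.* Existence is proved in Appendix A.1. For the count, let

$$D=\{(t,x,y):\ x\ge0,\ y\ge0,\ x+y\le t\le T\}.$$

On $D$ we have $-x\le\dot x\le1$, $\pi(x)=\kappa(x,y)=x$ and $v(y)=y$. Impulses preserve $x+y$ and keep both coordinates nonnegative, so $D$ is invariant. From a position of $D$,

$$J_1=\sum_j(q_j-T),\qquad J_2=\frac T2-y-\sum_j(q_j-\mu).$$

This is a harvesting game on $D$ with $k=0$, $z=1$ and $\beta=T>z\mu$. Since $\Delta=\mu$, Theorem 1(b) gives $N=n(0)=\lceil T/\mu\rceil-1$. ∎

**Remark 4.** The verification theorem of [1] assumes that Player 1's value is differentiable on $\mathcal C$. In every FNE of (11), his value at the origin is $-(T-\mu)n(t)$, which has $K-1$ jumps inside $\mathcal C$. That theorem thus covers no equilibrium of this game.

Requiring differentiability would not improve (1), however. Replace $b_1$ by $\xi\kappa-\mu$. The pair in Appendix A.1 remains an FNE with $K-1$ impulses, and Player 1's value is then identically zero on $\mathcal C$.

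## 5 A scalar game with full actuation

In game (11), Player 2 can collect only what Player 1 has produced. We now ask how far (1) improves when she can place the state wherever she likes.

### 5.1 A refined upper bound

**Assumption 2.** We have $b_2\equiv\mu$, and for all $w,w'\in X$ some impulse moves $w$ to $w'$. For some constants $F,L>0$, we have $|f|\le F$, and $h_2(\cdot,u)$ is $L$-Lipschitz for every $u$.

Define

$$\Lambda=\inf_{w}\sup_{u}h_2(w,u)-\inf_{w,u}h_2(w,u),\qquad R=T\sqrt{2LF/\mu}+2.$$

Then $0\le\Lambda\le2\|h_2\|_\infty$, and $\Lambda=0$ if $h_2$ does not depend on $u$. An OLNE is a control and an impulse sequence, each optimal against the other from the given initial state.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let the game start at time $0$.*

*(a) Every FNE satisfies $N\le\Lambda T/\mu+R$.*

*(b) If one state minimizes $h_2(\cdot,u)$ for all $u$, then every OLNE satisfies $N\le R$.*

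*Proof.* See Appendix A.2. ∎

### 5.2 A matching lower bound

Fix $k\ge1$. Let $X=\Omega_2=[0,1/k]$ and $\Omega_1=[0,1]$, and consider

$$\begin{aligned}
&f=f_k(x,u), && g=\xi-x,\\
&h_1=s_1=0, && b_1=z(x-\xi)-\beta,\\
&h_2=\frac{k-1}{2k}-f_k(x,u),\quad s_2=x-\frac1{2k}, && b_2=\mu.
\end{aligned}\tag{12}$$

For $k=1$ all the data are affine, with $\dot x=u-x$ and $h_2=x-u$.

The interval $X$ is invariant. The range of $f_k$ is $[-1/k,1]$, and $\min_u f_k(x,u)=-x$. Assumptions 1 and 2 hold, with

$$F=1,\qquad L=k,\qquad \Lambda=1,\qquad \|h_2\|_\infty=\frac{k+1}{2k},\qquad \|s_2\|_\infty=\frac1{2k}.$$

**Theorem 3.** *Let $0<\mu<1/k$, $z>0$ and $\beta>z\mu$; for example, take $z=\beta=1$. Let game (12) start at $x=0$ at time $0$.*

*(a) An FNE exists, and every FNE has exactly*

$$N=\left\lceil\frac{kT}{-\ln(1-k\mu)}\right\rceil-1$$

*impulses. In particular, $\Lambda T/\mu-kT-1\le N<\Lambda T/\mu$.*

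*(b) An OLNE exists, and every OLNE has at most $T\sqrt{2k/\mu}+2$ impulses.*

*Proof.* Existence is proved in Appendix A.3. Along any play from $(t,x)$ we have $x(T)=x+\int_t^T f_k\,ds-\sum_jq_j$. Hence

$$J_2=\frac{k-1}{2k}(T-t)+x-\frac1{2k}-\sum_j(q_j-\mu),$$

while $J_1=\sum_j(zq_j-\beta)$. So (12) is a harvesting game on $[0,T]\times X$, with $\Delta=-k^{-1}\ln(1-k\mu)$. Theorem 1(b) and (2) give (a).

The coefficient of $x$ in $h_2(x,u)$ is $1-u+ku>0$. Thus $x=0$ minimizes $h_2(\cdot,u)$ for all $u$, and Proposition 1(b) gives (b). ∎

Together, the two games show that both coefficients in (1) are optimal.

**Corollary 1.** *Let $a_1,a_2\ge0$ with $\min\{a_1,a_2\}<2$. There is a game on $\mathbb R^2$ or on a compact interval, with $b_2\equiv\mu$ and all other data bounded, Lipschitz and independent of $\mu$, with the following property. It has an FNE for all small $\mu$, and for any choice of FNEs the plays from the origin satisfy*

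$$\lim_{\mu\to0}\mu N>a_1T\|h_2\|_\infty+a_2\|s_2\|_\infty.$$

*Proof.* In (11), and in (12) with $z=\beta=1$, we have $\mu N\to T$. If $a_2<2$, use (11), where the right side is $a_2T/2$. If $a_1<2$, use (12) with $k$ large, where the right side tends to $a_1T/2$. ∎

**Remark 5.** The fee need not be an outside subsidy. Take $\beta=\lambda\mu$ with $0<z<\lambda<1$, so that Player 1 receives part of the fixed cost and the rest is lost. Theorem 3 still applies, and the total harvest $\mu N$ tends to $T$.

At $\mu=0$, Player 1's cost is $z$ times the net harvest. He can keep it at or below zero with $u\equiv0$, whether Player 2 harvests by impulses or continuously. A total harvest of $T$ is therefore not an equilibrium outcome of the game without fixed costs. The convergence established in [5] for one decision maker has no counterpart in this game, whichever FNEs are selected.

## 6 Numerical examples

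Table 1 evaluates the formulas above for $T=1$, with $k=z=\beta=1$ in the scalar game. The bounds from Proposition 1 are rounded down.

| $\mu$ | $10^{-1}$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
|---|---:|---:|---:|---:|
| Planar game: bound $K$ | 10 | 100 | 1000 | 10000 |
| Planar game: $N$ in every FNE | 9 | 99 | 999 | 9999 |
| Scalar game: bound $K$ | 30 | 300 | 3000 | 30000 |
| Scalar game: refined FNE bound | 16 | 116 | 1046 | 10143 |
| Scalar game: $N$ in every FNE | 9 | 99 | 999 | 9999 |
| Scalar game: OLNE bound | 6 | 16 | 46 | 143 |

*Table 1: Equilibrium numbers of impulses and their upper bounds.*

In both games, dividing the fixed cost by ten multiplies the number of impulses in an FNE by about ten. Player 2's expenditure stays close to $T$, and her net gain $G$ is zero for every $\mu$.

## 7 Conclusions

We showed that the bound of [1] on the equilibrium number of impulses is attained to within one, in a single game, for every $\mu\in(0,T)$ and in every pure FNE. Under full actuation, a flat impulse cost and a Lipschitz running cost, its leading term can be replaced by $\Lambda T/\mu$. A scalar affine game attains that term and separates feedback from open-loop information by a factor of order at least $\mu^{-1/2}$.

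Our lower bounds use a positive fee per impulse, and the uniqueness proof uses the fact that Player 1 cares only about the harvests and their number. They do not cover the linear-quadratic game of [1], in which Player 1 has a strictly convex control cost and is harmed by impulses. The smallest equilibrium number of impulses in that game is left open here, as is the corresponding question for approximate equilibria.

## A Appendix

### A.1 Existence in Theorem 2

Let $\gamma^*$ be given by (10) with $k=0$. Let $\delta^*$ have $\mathcal I^*=\{t<T,\ \kappa\ge\mu\}$ and $\zeta^*\equiv1$. The set $\mathcal I^*$ is relatively closed. Primes denote values just after an impulse, and we consider starting times $t<T$.

If $\kappa\ge\mu$, then $|y|<T$, and the impulse $\xi=1$ gives $x'=x-\kappa$ and $y'=|y|+\kappa\le T$. Hence $v'=v+\kappa$ and $\kappa'=0$, so the impulse leads to $\mathcal C$. By continuity, every impulse of $\delta^*$ after the initial instant has $\kappa=\mu$.

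*Player 1.* An impulse at the initial instant does not depend on his control, so we may start in $\mathcal C$. Each impulse then costs him $\mu-T<0$, and he maximizes their number.

If $v>T-\mu$, no impulse can occur. Otherwise $x<\mu$, and the next impulse occurs exactly when $x$ reaches $\mu$. It sets $x$ to zero and raises $v$ by $\mu$. The successive post-impulse states thus do not depend on his control. Since $\dot x\le1$, each is reached soonest with $u=1$. So $\gamma^*$ is a best response.

*Player 2.* Put $W=v+[\kappa-\mu]_+$. Since

$$[\kappa-\mu]_+=\min\{[x-\mu]_+,\,[T-v-\mu]_+\},$$

$W$ does not increase between impulses under $\gamma^*$.

Consider an arbitrary impulse $\xi$. We have $[x']_+=[x]_+-\xi\kappa$. Also $|y+2\xi\pi(-y)|\le|y|$, so $v'\le v+\xi\kappa$. Because $v+\kappa=\min\{[x]_++v,\,T\}$, it follows that

$$W'\le v'+\kappa'\le v+\kappa\le W+\mu.$$

Any play against $\gamma^*$ with $N$ impulses therefore satisfies $v(y(T))\le W_0+\mu N$, where $W_0$ is the initial value of $W$. Hence $J_2\ge T/2-W_0$.

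Under $\delta^*$, an initial impulse occurs exactly when $\kappa\ge\mu$, and it raises $v$ by $\kappa$. Each later impulse raises $v$ by $\mu$. So $\delta^*$ achieves $J_2=T/2-W_0$ and is a best response. ∎

### A.2 Proof of Proposition 1

Let $w^*,u^*$ be the equilibrium trajectory and control, with $N$ impulses. Fix $\hat w\in X$, and put $a=T\sqrt{LF/(2\mu)}$ and $m=\lceil a\rceil$. Choose $s<T$ later than $(m-1)T/m$ and later than all equilibrium impulses.

Let Player 2 deviate as follows, omitting any null jump. She moves the state to $\hat w$ at the times $jT/m$, $j=0,\dots,m-1$. At time $s$ she moves it to $w^*(s)$, and she does not intervene again. Denote the resulting trajectory and control by $\tilde w,\tilde u$.

Under either information structure, this play coincides with the equilibrium play after $s$. Moreover, $\int_0^s|\tilde w-\hat w|\,dt\le FT^2/(2m)$. Since the deviation is not profitable,

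$$\mu N\le\mu(m+1)+\frac{LFT^2}{2m}+\int_0^s\big(h_2(\hat w,\tilde u)-h_2(w^*,u^*)\big)\,dt.$$

The first two terms on the right sum to $\mu(m+1+a^2/m)\le\mu(2a+2)=\mu R$.

For (a), the integral is at most $T\big(\sup_uh_2(\hat w,u)-\inf h_2\big)$. Taking the infimum over $\hat w$ gives the result.

For (b), we have $\tilde u=u^*$. Taking $\hat w$ to be the common minimizer makes the integral nonpositive. ∎

### A.3 Existence in Theorem 3

Take $\gamma^*$ from (10), and let $\delta^*$ have $\mathcal I^*=\{t<T,\ x\ge\mu\}$ and $\zeta^*\equiv0$.

Against $\delta^*$, every impulse after the initial instant harvests $\mu$ and gives Player 1 the gain $\beta-z\mu>0$. Their number is maximized by using $u=1$ whenever $x<\mu$. So $\gamma^*$ is a best response.

Against $\gamma^*$, the quantity $[x-\mu]_+$ does not increase between impulses. An impulse from $x$ to $x'\ge0$ satisfies

$$(x-x'-\mu)+[x'-\mu]_+\le x-\mu\le[x-\mu]_+.$$

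Summing along a play from $(t,x)$ with $t<T$ gives $G\le[x-\mu]_+$, and $\delta^*$ attains this value. Thus $(\gamma^*,\delta^*)$ is an FNE.

For the open-loop case, take $u\equiv0$ and no impulses. Without impulses, Player 1's cost is zero for every control. Against $u\equiv0$ we have $\dot x\le0$, so any impulse sequence from $x=0$ has $\sum_jq_j\le0$ and hence $G\le0$. This pair is an OLNE. ∎
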